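\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\title{Algebraic Partial Differential Equations for L\'evy Processes With Rapidly Decreasing Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\maketitle

\begin{abstract}
Consider a L\'evy process that has all exponential moments and whose densities become smooth over time. We show that its transition density satisfies an algebraic partial differential equation, of any order and possibly nonlinear, if and only if its cumulant generating function satisfies a first order algebraic differential equation. This never happens when the activity is infinite. In particular, the pdfs, cdfs, and quantile functions of infinite activity rapidly decreasing tempered stable processes cannot be built from arithmetic operations and finitely many analytic functions of one variable, whichever functions are allowed.
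\end{abstract}

\section{Introduction}

Rapidly decreasing tempered stable (RDTS) distributions were proposed in \cite{KRBF} as models for asset returns. They combine the small jumps of a stable law with finite exponential moments of every order, but they are hard to compute with. Grabchak \cite{G21}, who gave an exact simulation method in the finite variation case, traces this difficulty to the lack of closed forms for their pdfs and cdfs, and offers simulation as a way around it.

Many competing models are more tractable. A strictly stable transition density equals $t^{-1/\alpha}g(t^{-1/\alpha}x)$ for one function $g$, which can be tabulated once. A one-sided classical tempered stable density is an exponential multiple of a stable one, and the sampler of \cite{G26} rests on this fact. The variance gamma, normal inverse Gaussian, and Meixner densities need only Bessel and gamma functions, and more explicit examples are constructed in \cite{BKKK}. It is natural to ask whether a few new special functions would do the same for RDTS processes, or for some other infinite activity process with all exponential moments. We show that they would not. By a theorem of Ostrowski \cite{Ost}, any such formula satisfies an algebraic partial differential equation (PDE), and we determine exactly when the transition density satisfies one.

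Earlier work on these densities gives estimates, see e.g.\ \cite{Szt}. The closest impossibility results that we know of are Ostrowski's proof of Hilbert's conjecture that $\sum x^n/n^t$ satisfies no algebraic PDE and, in finance, Gerhold's proof \cite{Ger} that implied volatility is not D-finite. We are not aware of a published result of this kind for L\'evy transition densities.

Let $X=\{X_t:t\ge0\}$ be a L\'evy process on $\RR$ with Gaussian part $A\ge0$ and L\'evy measure $M$. Our first assumption is
\begin{equation}\label{eq:mom}
\rE\left[e^{\theta X_1}\right]<\infty\quad\mbox{for every }\theta\in\RR.
\end{equation}
Then $\rE[e^{sX_t}]=e^{t\psi(s)}$, where the cumulant generating function
$$
\psi(s)=\gamma s+\tfrac12As^2+\int_\RR(e^{sx}-1-sx)M(\rd x)
$$
is entire and is $O(1+|s|^2)$ on each vertical line. Our second assumption is
\begin{equation}\label{eq:smooth}
|e^{\psi(i\tau)}|=O(|\tau|^{-c})\quad\mbox{as }|\tau|\to\infty,\mbox{ for some }c>0.
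\end{equation}
It ensures that $X_t$ has a pdf $f(t,x)$ with any given number of continuous derivatives once $t$ is large. It holds, for instance, if $A>0$. We call $X$ a $p$-RDTS process if $A=0$ and
$$
M(\rd x)=D|x|^{-1-\alpha}e^{-a^p|x|^p}1_{[x<0]}\rd x+Cx^{-1-\alpha}e^{-b^px^p}1_{[x>0]}\rd x,
$$
where $\alpha<2$, $p>1$, $a,b>0$, $C,D\ge0$, and $C+D>0$. Varying $t$ amounts to rescaling $C$, $D$, and the shift.

\begin{prop}\label{prop:rdts}
A $p$-RDTS process with $\alpha\in[0,2)$ satisfies \eqref{eq:mom} and \eqref{eq:smooth}, and has $M(\RR)=\infty$.
\end{prop}

Here \eqref{eq:mom} follows from Theorem 25.17 in \cite{Sato}, and \eqref{eq:smooth} from the bound $-\re\psi(i\tau)\ge c\int_0^1(1-\cos\tau x)x^{-1}\rd x\sim c\log|\tau|$.

Section \ref{sec:main} gives the criterion for a PDE, Section \ref{sec:inf} shows that it fails under infinite activity, and Section \ref{sec:rdts} treats $p$-RDTS processes. By an \emph{algebraic PDE} we mean an identity
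\begin{equation}\label{eq:pde}
P\left(t,x,(\partial_x^j\partial_t^kf)_{j+k\le r}\right)=0,
\end{equation}
where $r\ge1$ and $P$ is a nonzero polynomial with complex coefficients. A \emph{wedge} is a set $\{(t,x):t>t_0,\ \xi_1<x/t<\xi_2\}$ with $\xi_1<\xi_2$ in $\psi'(\RR)$. The last condition serves to exclude regions outside the support.

\section{Equations when all exponential moments are finite}\label{sec:main}

\begin{thrm}\label{thrm:main}
Assume \eqref{eq:mom} and \eqref{eq:smooth}. The following are equivalent.\\
1. On some wedge, $f$ satisfies an algebraic PDE.\\
2. For all large $t$ and all $x$, $f$ satisfies a nontrivial homogeneous linear PDE with polynomial coefficients.\\
3. There is a nonzero polynomial $Q$ with $Q(s,\psi(s),\psi'(s))\equiv0$.\\
Moreover, if the equation in Part 1 contains no derivative with respect to $t$, then $X$ is a Brownian motion with drift.
\end{thrm}

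For an example with jumps, take the Merton model \cite{Mer} with $\psi(s)=s^2/2+e^{s^2/2}-1$. Here $\psi'=s\psi+2s-s^3/2$, and correspondingly
$$
xf+t\left(\partial_t\partial_xf+2\partial_xf-\tfrac12\partial_x^3f\right)=0.
$$

Part 2 trivially implies Part 1. The main work is to show that Part 1 implies Part 3, and the plan is as follows. A PDE for $f$ is inherited by its saddle point expansion. Far out on the real axis $\psi$ resembles the exponent of a Poisson process, so the real saddle point belongs to a long chain of complex ones. The Stokes phenomenon then forces the points $(s,\psi(s))$, for $s$ in this chain, onto an algebraic curve of degree at most $r$. Finally, the chain is too long for this to be possible unless Part 3 holds.

Several of the tools are adapted from elsewhere. The dimension count in Section \ref{sec:lin} follows Bernstein \cite{Ber}. Lemma \ref{lem:stokes} uses a truncated form of \'Ecalle's alien derivatives \cite{Eca}, for integrals of the kind studied in \cite{BH}. Lemma \ref{lem:chain} is in the spirit of Wiman--Valiron theory \cite{Hay74}, and the auxiliary function in Section \ref{sec:end} is modeled on \cite{Ste} and \cite{Bro}. We prove what we need from these sources.

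\subsection{The linear equation}\label{sec:lin}

Assume Part 3. There is a finitely generated $\CC$-algebra $\mathcal R$ of meromorphic functions, of transcendence degree at most two, that contains $s$ and $\psi$ and is closed under differentiation. If $\psi$ is a polynomial, take $\CC[s]$. Otherwise take $Q$ of least degree and let $\mathcal R=\CC[s,\psi,\psi',1/\partial_3Q(s,\psi,\psi')]$. The polynomials of degree at most $n$ in the generators span a space $\mathcal R_n$ of dimension $O(n^2)$, and differentiation raises the degree by a bounded amount.

Apply to $e^{t\psi(s)}$ the $\binom{n+4}4$ operators $t^{j_1}s^{j_2}\partial_t^{j_3}\partial_s^{j_4}$ with $j_1+\dots+j_4\le n$. Each result is $e^{t\psi}$ times a polynomial in $t$ of degree at most $n$ with coefficients in $\mathcal R_{cn}$, for a fixed $c$. These lie in a space of dimension $O(n^3)$, so for large $n$ a nontrivial combination of the operators annihilates $e^{t\psi}$. For large $t$, Fourier inversion turns $s$ into $-\partial_x$ and $\partial_s$ into $x$. This gives Part 2.

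\subsection{Saddle point series}

Let $\phi:\CC\to\CC$ and $h:\CC\to\CC^N$ be entire, and let $v$ be a simple critical point of $\phi$. Choose a local coordinate $w$ at $v$ with $\phi(s)-\phi(v)=w^2$, expand $h(s(w))s'(w)=\sum b_jw^j$, and define the formal series
\begin{equation}\label{eq:J}
J_v=\sum_{j\ge0}b_{2j}\,\Gamma(j+1/2)\,t^{-j-1/2}.
\end{equation}
The other choice of $w$ changes its sign. Its leading coefficient is a nonzero multiple of $h(v)$.

Given an equation \eqref{eq:pde}, we take $h$ to be the vector of the functions $s^j\psi(s)^k$ with $j+k\le r$. If the equation contains no $t$-derivative, we take instead $h=(1,s,\dots,s^r)$. For $\xi\in\CC$ let $\phi_\xi(s)=\xi s-\psi(s)$.

\begin{lemma}\label{lem:formal}
If Part 1 holds, then there is a nonzero polynomial $P_0(t,x,Y)$, homogeneous of degree $d\ge1$ in $Y\in\CC^N$, such that
\begin{equation}\label{eq:formal}
P_0(t,t\xi,J_v)=0
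\end{equation}
for every $v\in\CC$ with $\psi''(v)\ne0$. Here $\xi=\psi'(v)$, and $J_v$ is formed with $\phi_\xi$.
\end{lemma}

\begin{proof}
First let $v\neq0$ be real, with $\xi=\psi'(v)\in(\xi_1,\xi_2)$. We have
\begin{align*}
\psi(v)-\re\psi(v+i\tau)&=\tfrac12A\tau^2+\int_\RR(1-\cos\tau x)e^{vx}M(\rd x)\\
&\ge e^{-|v|}\left(-\re\psi(i\tau)-2M(|x|>1)\right).
\end{align*}
By \eqref{eq:smooth} this grows at least logarithmically. It is also positive for $\tau\ne0$, since if it vanished at $\tau$ it would vanish at all integer multiples of $\tau$. Hence, for large $t$,
$$
\left((-\partial_x)^j\partial_t^kf\right)(t,t\xi)=\frac1{2\pi i}\int_{v-i\infty}^{v+i\infty}s^j\psi(s)^ke^{-t\phi_\xi(s)}\rd s,
$$
and the saddle point method (Chapter 4 of \cite{Olv}) shows that the vector of these quantities has the asymptotic expansion $\pm(2\pi i)^{-1}e^{-t\phi_\xi(v)}J_v$. Strict convexity of $\psi$ gives $\phi_\xi(v)>0$.

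Absorb the signs $(-1)^j$ into $P$, and let $P_0$ be its nonzero homogeneous part of lowest degree $d$ in $Y$. The other parts contribute exponentially smaller terms, so \eqref{eq:formal} holds for these $v$. As $\xi$ ranges over an interval, $d\ne0$.

Next, $s'(0)^2=-2/\psi''(v)$, and $b_{2j}/s'(0)$ is a polynomial in $1/\psi''(v)$ and the derivatives of $h$ and $\psi$ at $v$. After division by $s'(0)^d$, each coefficient of the series in \eqref{eq:formal} is therefore a meromorphic function of $v$. It vanishes on an interval, and so it vanishes identically.
\end{proof}

\subsection{Neighboring saddle points}

The phase of a Poisson process is $\phi_*(z)=z+1-e^z$. Its critical points are $2\pi ik$, $k\in\mathbb Z$, and $\phi_*(2\pi ik)=2\pi ik$. A function $\phi$ close to $\phi_*$ on a large disc has one simple critical point $v_k$ near each $2\pi ik$ well inside the disc. We write $\omega_k=\phi(v_{k+1})-\phi(v_k)$ and $J_k=J_{v_k}$.

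\begin{lemma}\label{lem:stokes}
For each $N\ge2$ there are $\rho,\epsilon>0$ with the following property. Let $\phi$ and $h:\CC\to\CC^N$ be entire, with $|\phi-\phi_*|<\epsilon$ on $\{|z|\le\rho\}$, and assume that $\omega_0,\dots,\omega_{N-1}$ are distinct. If $F_0(t,J_0)=0$ for a nonzero polynomial $F_0(t,Y)$ that is homogeneous of degree $d\ge1$ in $Y$, then $h(v_0),\dots,h(v_{N-1})$ are linearly dependent.
\end{lemma}

\begin{proof}
\textbf{Step 1: lifts.} Let $\Sigma=\{\zeta:0<|\zeta|\le3\pi,\ |\arg\zeta-\pi/2|<\pi/4\}$. For $0\le k\le N$ and $\zeta\in\Sigma$, the segment from $\phi(v_k)$ to $\phi(v_k)+\zeta$ has two lifts under $\phi$ that start at $v_k$. Outside the unit discs centered at the points of $2\pi i\mathbb Z$, the function $|\phi_*'|$ is bounded below. So, if $\rho$ is large and $\epsilon$ is small, any path from $v_k$ to the circle $|z|=\rho-1$ has an image longer than $3\pi$, and the lifts stay inside this circle. The critical values there are close to those of $\phi_*$. Thus the only critical point that a lift can reach is $v_{k+1}$, at $\zeta=\omega_k$, and $|\omega_k|>3\pi/2$.

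Exactly one of the two lifts reaches $v_{k+1}$. Indeed, for $\phi_*$ the lifts in question lie in the set
$$
\{\re\phi_*=0\}=\{x+iy:\cos y=(1+x)e^{-x}\}.
$$
In $x\le0$ this set consists of one arc between each pair of consecutive critical points, and in $x>0$ it consists of arcs from the critical points to infinity. This proves the claim for $\phi_*$. It persists for small $\epsilon$. Near a critical point, $\phi$ minus its critical value is the square of a coordinate that depends continuously on $\phi$, and away from the critical points the lifts depend continuously on $\phi$ and on the direction.

\textbf{Step 2: Borel transforms.} Let $z_k^\pm(\zeta)$ be the endpoints of the lifts, labeled so that $w=\pm\zeta^{1/2}$ for small $\zeta$, and set
$$
G_k(\zeta)=\int_{z_k^-(\zeta)}^{z_k^+(\zeta)}h(z)\rd z.
$$
This function is bounded and holomorphic on $\Sigma$ cut radially outward from $\omega_k$. Rays on the two sides of the cut make one lift turn in opposite directions at $v_{k+1}$, onto the two lifts that start there. Hence, for $k<N$, the jump of $G_k$ across the cut is
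\begin{equation}\label{eq:jump}
\pm G_{k+1}(\zeta-\omega_k).
\end{equation}
For small $\zeta$ we have $G_k(\zeta)=\sum_jb_{2j}\zeta^{j+1/2}/(j+1/2)$. This is the image of $J_k/t$ under the Borel transform $t^{-\beta}\mapsto\zeta^{\beta-1}/\Gamma(\beta)$, which turns products into the convolutions $\int_0^\zeta G(y)\tilde G(\zeta-y)\rd y$ along segments.

\textbf{Step 3: new relations from old ones.} Let $\mathcal I$ be the vector space of polynomials $F(t,Y_0,\dots,Y_{N-1})$, jointly homogeneous of degree $d$ in the vectors $Y_k\in\CC^N$, with $F(t,J_0,\dots,J_{N-1})=0$. Let $\Delta_k=Y_{k+1}\cdot\nabla_{Y_k}$. We claim that $\Delta_j\mathcal I\subset\mathcal I$ for $j\le N-2$.

Take $F\in\mathcal I$ and an integer $l>\deg_tF$. Write $F^*$ for the Borel transform of $t^{-l}F(t,J_0/t,J_1/t,\dots)$, and define $(\Delta_kF)^*$ in the same way. These are convolution polynomials in the components of the $G_k$ and the constant function $1$. The function $F^*$ vanishes for small $\zeta$, and thus along every ray of $\Sigma$ that contains no cut. Let such rays approach the ray through $\omega_j$ from both sides, use dominated convergence, and subtract the two identities. Each jump is supported in $|\zeta|>3\pi/2$, so the convolution of two jumps vanishes on $\Sigma$. By \eqref{eq:jump}, what remains is
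$$
\sum_{k<N:\ \arg\omega_k=\arg\omega_j}\pm1_{[|\zeta|>|\omega_k|]}\,(\Delta_kF)^*(\zeta-\omega_k)=0
$$
on that ray. Each $(\Delta_kF)^*$ is analytic for $0<|\zeta|<3\pi/2$, and the $\omega_k$ are distinct. Moving outward along the ray, we find that the terms vanish one after another. In particular $(\Delta_jF)^*=0$, which proves the claim.

\textbf{Step 4: conclusion.} The space $\mathcal I$ is now invariant under $e^{c\Delta_j}$, which is the substitution $Y_j\mapsto Y_j+cY_{j+1}$. Start from $F_0(t,Y_0)$ and make these substitutions for $j=0,\dots,N-2$. Together with homogeneity, this gives
$$
F_0\left(t,c_0J_0+\dots+c_{N-1}J_{N-1}\right)=0
$$
for all nonzero complex $c_k$, and hence as a polynomial identity in the $c_k$. If the $h(v_k)$ were independent, the $J_k$ would be a basis of $\CC((t^{-1/2}))^N$, and $F_0$ would be zero.
\end{proof}

\subsection{A long chain of saddle points}

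In this subsection $M\ne0$. Set
$$
g(s)=\psi'(s)-\psi'(0),\qquad H(s)=\frac{g(s)}s=\int_0^1\psi''(ys)\rd y.
$$
Since $\psi''(s)=A+\int x^2e^{sx}M(\rd x)$, the function $H$ is the two-sided Laplace transform of a positive measure that is not concentrated at $0$. Thus $V=\log H$ is convex on $\RR$ and $|H(s)|\le H(\re s)$. The function $U(y)=\max\{1,V(y),V(-y)\}$ is nondecreasing on $[0,\infty)$ and grows at least linearly. It follows that, for some $c_0>0$,
\begin{equation}\label{eq:growth}
\max\{|s|,|\psi(s)|,|\psi'(s)|\}\le e^{c_0U(|s|)},\qquad s\in\CC.
\end{equation}

The growth of $U$ may be very fast or irregular, so we select places where it is under control. For $R>0$ let $y_0$ maximize $(R-y)^8U(y)$ over $[0,R]$, and put
$$
\ell=R-y_0,\qquad u=U(y_0),\qquad B=\{s:|s-y_0|\le\ell/4\}.
$$
Then
\begin{equation}\label{eq:peak}
U(y)\le u\left(\frac\ell{R-y}\right)^8,\qquad0\le y<R.
\end{equation}
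Letting $R\to\infty$ with $y$ fixed, and then $y\to\infty$, shows that
\begin{equation}\label{eq:peak2}
(R/\ell)^8=o(u).
\end{equation}
In particular $u\to\infty$ and $y_0\to\infty$. Theorem \ref{thrm:main} is unaffected by replacing $X$ with $-X$, so we may assume that $u=V(y_0)$ along a sequence $R\to\infty$. From now on, $R$ is a large member of this sequence.

\begin{lemma}\label{lem:chain}
There are $\sigma,m>0$, an integer $n\ge u/700$, and an injective holomorphic function $S$ on an open rectangle $\Pi\supset[0,2\pi in]$, all depending on $R$, such that\\
1. $S(0)=\sigma$, $g(S(z))=g(\sigma)e^z$, and $S([0,2\pi in])\subset B$;\\
2. $g(\sigma+z/m)/g(\sigma)\to e^z$ locally uniformly on $\CC$ as $R\to\infty$.
\end{lemma}

\begin{proof}
The graph of $V$ touches the bound in \eqref{eq:peak} at $y_0$, so $V'(y_0)=8u/\ell$. Convexity gives $V'(y_0)\ge(u-V(0))/y_0$, and hence $\ell\le9y_0$. Convexity and \eqref{eq:peak} at $y_0+\ell/2$ give
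$$
8u/\ell\le V'\le2^{10}u/\ell\quad\mbox{on }[y_0,y_0+\ell/4].
$$
We will choose $\sigma$ in $I=[y_0+\ell/16,y_0+\ell/8]$ and take $m=V'(\sigma)$.

Let $\delta=\ell/\sqrt u$. The integral of $V'(\sigma+\delta)-V'(\sigma-\delta)$ over $I$ is at most $2^{11}\sqrt u$. So, outside a subset of $I$ of measure at most $|I|/4$,
$$
V'(\sigma+\delta)-V'(\sigma-\delta)\le2^{17}\sqrt u/\ell=o(m).
$$
Since $m\delta\to\infty$, for such $\sigma$ we have $V(\sigma+x/m)-V(\sigma)\to x$ locally uniformly on $\RR$. The bound $|H(s)|\le H(\re s)$ and Vitali's theorem give $H(\sigma+z/m)/H(\sigma)\to e^z$ locally uniformly on $\CC$. As $m\sigma\to\infty$, Part 2 follows.

Discard the countably many $\sigma$ for which $g(\sigma)$ is the modulus of a critical value of $g$. Let $\gamma_\sigma$ be the arc of length $\ell/8$ of the level curve $|g|=g(\sigma)$ that starts at $\sigma$ in the direction of increasing $\arg g$. It lies in $B$. It is also simple. Indeed, if the level curve is closed, then by the maximum principle it surrounds $[0,\sigma)$, where $|g|<g(\sigma)$, and so its length is at least $2\sigma>\ell/8$.

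These arcs are disjoint, and $g'/g\ge8u/\ell$ on $I$. The coarea formula for $\log|g|$ gives
$$
\frac{8u}\ell\int_I\int_{\gamma_\sigma}|g/g'|\,|\rd s|\,\rd\sigma\le\operatorname{area}(B)=\frac{\pi\ell^2}{16}.
$$
Outside a subset of $I$ of measure at most $|I|/4$, the inner integral is at most $\pi\ell^2/(2u)$. Choose $\sigma$ outside all the exceptional sets. By the Cauchy--Schwarz inequality, the increase of $\arg g$ along $\gamma_\sigma$ is
$$
\int_{\gamma_\sigma}|g'/g|\,|\rd s|\ge\frac{\ell^2}{64}\cdot\frac{2u}{\pi\ell^2}=\frac u{32\pi}.
$$
Take $n=\lfloor u/(64\pi^2)\rfloor$, and let $S$ be the inverse of $\log(g/g(\sigma))$ near $\gamma_\sigma$.
\end{proof}

\begin{lemma}\label{lem:zeros}
There is an absolute constant $c_1$ with the following property. Let $\Lambda,\Lambda_0>0$, and let $F$ be entire with $\log|F(s)|\le\Lambda U(|s|)$ and $\max_{|s|\le1}\log|F|\ge-\Lambda_0$. Then $F$ has at most $c_1(\Lambda u+\Lambda_0(R/\ell)^8)$ zeros in $B$, counted with multiplicity.
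\end{lemma}

\begin{proof}
Let $\rho_j=\min\{R,(5/4)^j\ell\}$, and let $j_0$ be the first index with $\rho_j=R$. Let $B_j$ be the closed disc with center $R-\rho_j$ and radius $\rho_j/4$, and let $\mu_j=\max_{B_j}\log|F|$. Then $B_0=B$ and $\mu_{j_0}\ge-\Lambda_0$.

Fix $j<j_0$. The disc concentric with $B_j$ of radius $9\rho_j/16$ contains $B_{j+1}$. On the concentric disc of radius $3\rho_j/4$, \eqref{eq:peak} gives $\log|F|\le L_j:=4^8(4/5)^{8j}\Lambda u$. Since $\log(4/3)/\log3>1/4$, the three circles theorem yields $\mu_{j+1}\le\mu_j/4+L_j$. Now $(5/4)^8>4$, and so
$$
\mu_0\ge4^{j_0}\mu_{j_0}-\sum_{j<j_0}4^{j+1}L_j\ge-\Lambda_0\left(\frac{5R}{4\ell}\right)^8-c\Lambda u
$$
with $c$ absolute. In the disc with center $y_0$ and radius $3\ell/4$, the Blaschke factor of a point of $B$ has modulus at most $3/5$ on $B$. Dividing $F$ by these factors bounds the number of its zeros in $B$ by $(L_0-\mu_0)/\log(5/3)$.
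\end{proof}

\subsection{Completing the proof of Theorem \ref{thrm:main}}\label{sec:end}

Assume Part 1. If $M=0$, there is nothing to prove, so let $M\neq0$. With the notation of Lemma \ref{lem:chain}, put $\xi(z)=\psi'(0)+g(\sigma)e^z$ and $S_k(z)=S(z+2\pi ik)$. For $z$ near $0$, the points $S_0(z),\dots,S_n(z)$ are distinct simple critical points of $\phi_{\xi(z)}$. The differences of consecutive critical values are $\omega(z+2\pi ik)$, where
$$
\omega(z)=\Phi(z+2\pi i)-\Phi(z),\qquad\Phi(z)=\xi(z)S(z)-\psi(S(z)).
$$

\noindent\textbf{Step 1: the differences are distinct.} Suppose that $\omega(z+2\pi iq)\equiv\omega(z)$ for some $1\le q<N$. We have $\Phi'=\xi'S$, and $\xi'$ has period $2\pi i$ and no zeros. Differentiating therefore shows that $\eta(z)=S(z+2\pi iq)-S(z)$ has period $2\pi i$. Also $\eta(0)\ne0$, because $S$ is injective. The formula $S(z+2\pi iqk)=S(z)+k\eta(z)$ continues $S$ to a vertical strip, so for $z$ near $0$,
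\begin{equation}\label{eq:period}
g\left(S(z)+k\eta(z)\right)=g(\sigma)e^z,\qquad k\in\mathbb Z.
\end{equation}

If $\eta$ is not constant, then by Hurwitz's theorem the equation
$$
S(z)+(k+1)\eta(z)=S(0)+k\eta(0)
$$
has a solution near $0$ when $k$ is large. Applying $g$ and using \eqref{eq:period} gives $e^z=1$. Then $z=0$ and $\eta(0)=0$, which is false.

So $\eta$ is a nonzero constant, and it is a period of $g$ and of $\psi''$. If $\re\eta\ne0$, then $\psi''$, which is bounded on vertical strips, is constant, and $M=0$. If $\eta=i\tau$ with $\tau$ real, then $\psi''(i\tau)=\psi''(0)$ shows that $M$ is concentrated on $(2\pi/\tau)\mathbb Z$, and then $0=g(i\tau)=iA\tau$. This contradicts \eqref{eq:smooth}. We conclude that, for small $z\ne0$, the numbers $\omega(z+2\pi ik)$, $0\le k<N$, are distinct.\\

\noindent\textbf{Step 2: the chain lies on a curve.} Consider the rescaled phase
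$$
y\mapsto\frac m{g(\sigma)}\left(\phi_{\xi(z)}(\sigma+y/m)-\phi_{\xi(z)}(\sigma)\right).
$$
For $z=0$ its derivative is $1-g(\sigma+y/m)/g(\sigma)$. By Lemma \ref{lem:chain} it converges to $\phi_*$, and $m(S_k(0)-\sigma)\to2\pi ik$ for each fixed $k$. Thus, for large $R$ and then for small $z\ne0$, it satisfies the hypotheses of Lemma \ref{lem:stokes}, with $v_k=m(S_k(z)-\sigma)$. The rescaling only multiplies $t$ and the series \eqref{eq:J} by constants, and $P_0(t,t\xi,Y)$ is a nonzero polynomial in $(t,Y)$ for all but finitely many $\xi$. Lemmas \ref{lem:formal} and \ref{lem:stokes} give
\begin{equation}\label{eq:det}
\det\left(h(S_0(z)),\dots,h(S_{N-1}(z))\right)\equiv0.
\end{equation}
If the equation contains no $t$-derivative, this is a Vandermonde determinant at distinct points. That contradiction proves the last assertion of the theorem.

In general, let $\mathcal O$ be the ring of holomorphic germs at $z=0$, with fraction field $\mathcal M$. Let $j$ be the least integer such that $h(S_0),\dots,h(S_j)$ are dependent over $\mathcal M$. By \eqref{eq:det}, $j<N$. The identity theorem, applied to minors along $\Pi$, shows that among $h(S_0),\dots,h(S_n)$ any $j$ consecutive vectors are independent and any $j+1$ consecutive vectors are dependent. So they all lie in one subspace of dimension $j$. In other words, some nonzero polynomial of degree at most $r$ over $\mathcal M$ vanishes at all the points $(S_k,\psi(S_k))$, $0\le k\le n$.\\

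\noindent\textbf{Step 3: an auxiliary function.} Suppose that Part 3 fails. Fix an integer $\nu\ge2r$ and let $T=\lfloor\nu^2/(2r)\rfloor$. Let $E\subset\mathcal O^{n+1}$ be the $\mathcal O$-module generated by the vectors $(S_k^{j}\psi(S_k)^{l})_{0\le k\le n}$ with $j+l\le\nu$. It is free, since $\mathcal O$ is a principal ideal domain. The multiples of the polynomial from Step 2 give relations among the generators, so
$$
\operatorname{rank}E\le\binom{\nu+2}2-\binom{\nu-r+2}2\le r(\nu+1).
$$
Hence $\dim_\CC E/z^TE\le r(\nu+1)T$, a bound that does not depend on $n$.

The complex polynomials $Q$ of degree at most $\nu$ in the first two variables jointly, and at most $\nu$ in the third, form a space of dimension $(\nu+1)^2(\nu+2)/2$. This exceeds the bound. So there is such a $Q$, whose largest coefficient has modulus $1$, with
$$
\left(Q(S_k,\psi(S_k),\xi)\right)_{0\le k\le n}\in z^TE.
$$
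Since $\psi'(S_k)=\xi$, the entire function $F(s)=Q(s,\psi(s),\psi'(s))$ vanishes to order at least $T$ at each of the $n+1$ points $S_k(0)\in B$.

By \eqref{eq:growth}, $\log|F(s)|\le c_2\nu U(|s|)$, where $c_2$ depends only on $\psi$. As Part 3 fails, no normalized $Q$ gives $F\equiv0$. By compactness, $\max_{|s|\le1}\log|F|\ge-\Lambda_0$, where $\Lambda_0$ depends on $\nu$ but not on $R$. Lemma \ref{lem:zeros} now gives
$$
Tu/700\le c_1\left(c_2\nu u+\Lambda_0(R/\ell)^8\right).
$$
Letting $R\to\infty$ and using \eqref{eq:peak2}, we get $\lfloor\nu^2/(2r)\rfloor\le700c_1c_2\nu$. This is false for large $\nu$, so Part 3 holds. \qed

\section{Equations when the activity is infinite}\label{sec:inf}

\begin{thrm}\label{thrm:inf}
If \eqref{eq:mom} holds and $M(\RR)=\infty$, then $s$, $\psi(s)$, and $\psi'(s)$ are algebraically independent. If \eqref{eq:smooth} also holds, then $f$ satisfies no algebraic PDE on any wedge.
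\end{thrm}

We use the Levelt--Turrittin theorem, in the following form (Chapter 3 of \cite{PS}). Let $\mathcal P$ be the algebraically closed field of formal Puiseux series in $1/s$, and let $\vartheta=s\,\rd/\rd s$. Let $q$ be a polynomial without constant term in a positive fractional power of $s$. A finite dimensional differential module over $\mathcal P$ has \emph{type} $q$ if $\vartheta-q$ acts on some basis by a constant matrix. Every finite dimensional module is uniquely a direct sum of submodules of distinct types. Types pass to submodules and quotients, and they add under tensor products. Type $0$ means that $\infty$ is a regular singular point.

\begin{proof}
The second statement follows from the first and Theorem \ref{thrm:main}. Assume that $M\ne0$ and that $s,\psi,\psi'$ are algebraically dependent. We show that $M$ is finite.

Let $K_0=\CC(s)$ and $K=K_0(\psi,\psi')$. Since $\psi$ is not a polynomial, $K$ is a function field of one variable over $K_0$, and it is closed under differentiation. The field $K_0$ is algebraically closed in $K$, because an algebraic function that is meromorphic on $\CC$ is rational. For a divisor $E$ of $K/K_0$, let $L(E)$ be its Riemann--Roch space.

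\textbf{Step 1: a linear equation for $\psi$.} Let $w\in K$ be a transcendental entire function with polar divisor $E$. We claim that $w'\in L(E)$. This is a form of Malmquist's theorem, cf.\ \cite{Ere}. Choose $c\in\CC$ so that the polar divisor $E'$ of $y=w'+cw$ is the maximum of those of $w$ and $w'$. If the claim fails, then $\deg E'>\deg E$. For large $n$, Riemann's inequality then gives a nonzero $v\in L((n-1)E'-nE)$, and both $v$ and $vw^n$ belong to $L((n-1)E')$.

An element of the last space is integral over $K_0[y]$, and its quotient by $y^{n-1}$ is integral over $K_0[1/y]$. As a function of $s$, it therefore has finitely many poles, and for large $|s|$ it is bounded by a power of $|s|$ times $\max\{1,|y|\}^{n-1}$. So $w^n$ is a ratio of two entire functions with such a bound. In terms of the Nevanlinna characteristic, Jensen's formula gives
$$
nT(\rho,w)\le(n-1)T(\rho,y)+O(\log\rho).
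$$
The lemma on the logarithmic derivative \cite{Hay64} gives $T(\rho,y)\le(1+o(1))T(\rho,w)$ along a sequence $\rho\to\infty$. Since $\log\rho=o(T(\rho,w))$, this is a contradiction.

Applying the claim to $\psi,\psi',\dots$ shows that the $K_0$-span $W$ of $1,\psi,\psi',\dots$ lies in one Riemann--Roch space. It is thus finite dimensional.

\textbf{Step 2: the shape of the equation.} Let $\overline W=W\otimes_{K_0}\mathcal P$. It lies in $K\otimes_{K_0}\mathcal P$, which is an integral domain of transcendence degree one over $\mathcal P$. If $\overline W$ had type $0$, the entire function $\psi$ would have polynomial growth. Hence there is a nonzero $v\in\overline W$ with $\vartheta v=(q+c)v$ for some $q\ne0$ and $c\in\CC$.

Let $y$ belong to the part of $\overline W$ of type $0$. There is a nontrivial relation $\sum_jQ_j(y)v^j=0$, where the $Q_j$ are polynomials over $\mathcal P$. The $j$th term lies in a module of type $jq$, so each term vanishes. Thus $y$ is algebraic over $\mathcal P$, and $y\in\mathcal P$. It follows that $\overline W/\mathcal P$ has no part of type $0$.

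Let $\mathcal L=\sum_ja_j(s)\vartheta^j$ be a nonzero operator of least order, with polynomial coefficients, such that $\mathcal L\psi\in K_0$. Suppose that $\deg a_j\ge\deg a_0$ for some $j\ge1$. Then the indicial polynomial at $\infty$ is not constant, and a root $\beta$ of least real part gives a formal solution $s^\beta(1+O(1/s))$ of $\mathcal Ly=0$. This solution defines a nonzero homomorphism from $\overline W/\mathcal P$ to a module of type $0$, which is impossible. Hence $a_j/a_0=O(1/s)$ for all $j\ge1$. Solving for $\psi$, and substituting the resulting identity into itself twice, gives a finite sum
\begin{equation}\label{eq:iter}
\psi=\varrho+\sum_j\varrho_j\vartheta^j\psi,\qquad\varrho,\varrho_j\in K_0,\quad\varrho_j=O(s^{-3}).
\end{equation}

\textbf{Step 3: averaging.} Let $\chi$ be a smooth even pdf with compact support in $\RR\setminus\{0\}$, and let $\hat\chi$ be its characteristic function. Put $s=i\tau y$ in \eqref{eq:iter} and integrate against $\chi(y)\rd y$. Since $\vartheta=y\,\rd/\rd y$ and $\psi(i\tau y)=O(\tau^2)$, integration by parts shows that the sum contributes $O(1/\tau)$. Since $\chi$ is even, $\varrho$ contributes a polynomial in $\tau^2$ plus $O(1/\tau)$. The left side contributes
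$$
-\tfrac12A\tau^2\int_\RR y^2\chi(y)\rd y-\int_\RR\left(1-\hat\chi(\tau x)\right)M(\rd x).
$$
So the last integral is a polynomial in $\tau^2$ plus $o(1)$. It is $o(\tau^2)$ by dominated convergence, and therefore it is bounded. As $\hat\chi(\tau x)\to0$ for $x\ne0$, Fatou's lemma gives $M(\RR)<\infty$.
\end{proof}

\section{Closed forms when $\alpha\in[0,2)$}\label{sec:rdts}

Call a holomorphic function of two variables a \emph{building block} if it satisfies an algebraic PDE. The arithmetic operations are building blocks, and so is every holomorphic function of one variable. So are the Bessel and incomplete gamma functions, as functions of both the argument and the parameter. We say that a function has a \emph{closed form} on a connected open set if it is obtained there from the coordinates and constants by finitely many substitutions into building blocks. The following facts go back to \cite{Ost}.

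\begin{lemma}\label{lem:ost}
The class of holomorphic functions of two variables that satisfy an algebraic PDE is closed under substitution, partial differentiation, and local inversion in one variable.
\end{lemma}

\begin{proof}
Let $d_n(w)$ be the transcendence degree over $\CC$ of the derivatives of $w$ of order at most $n$. There are $\binom{n+2}2$ of these, so if $d_n(w)=O(n)$, then $w$ satisfies an algebraic PDE. Conversely, take an equation for $w$ of least degree, and rank the derivatives by order and then lexicographically. Differentiating the equation expresses each proper derivative of its highest ranked variable rationally in terms of the coordinates and lower ranked derivatives. Only $O(n)$ derivatives of order at most $n$ remain, so $d_n(w)=O(n)$.

The chain rule gives $d_n(G(v,w))\le d_n(G)+d_n(v)+d_n(w)$, and shows that inversion in one variable increases $d_n$ by at most one. Clearly $d_n(\partial w)\le d_{n+1}(w)$.
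\end{proof}

Hence the densities in Theorem \ref{thrm:inf} have no closed form on any wedge. For $p$-RDTS processes, the wedge can be replaced by an arbitrarily small open set.

\begin{thrm}\label{thrm:rdts}
Let $X$ be a $p$-RDTS process with $\alpha\in[0,2)$, and let $O\subset(0,\infty)\times\RR$ be a nonempty connected open set on which $f>0$.\\
1. The pdf $f(t,x)$ satisfies no algebraic PDE on $O$, and so it has no closed form there.\\
2. The same holds for the cdf $\mathrm P(X_t\le x)$ and the call price $\rE[(e^{X_t}-e^x)^+]$. It also holds for the quantile function on every open subset of $(0,\infty)\times(0,1)$.\\
3. For all but countably many $t$, the function $f(t,\cdot)$ satisfies no algebraic ordinary differential equation on any interval where it is positive.
\end{thrm}

\begin{proof}
When $\alpha<1$, a linear change of variables lets us assume that $\psi(s)=\int(e^{sx}-1)M(\rd x)$. We first show that $f$ is real analytic on $\{t>0\}$ if $\alpha\ge1$, and on $\{t>0,\ x\ne0\}$ if $\alpha<1$. Given $(t,x)$, it suffices to move the inversion contour to two rays on which
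\begin{equation}\label{eq:rays}
\re(t\psi(s)-xs)\le-c\left(|\psi(s)|+|s|\right)\quad\mbox{for large }|s|,
\end{equation}
since such a bound persists for nearby complex $(t,x)$.

Rotate the rays of integration in $\psi''$ by an angle smaller than $\pi/(2p)$. By Watson's lemma,
$$
\psi''(s)=\Gamma(2-\alpha)\left(C(-s)^{\alpha-2}+Ds^{\alpha-2}\right)+O(|s|^{\alpha-2-p})
$$
in two thin sectors around the imaginary axis. For $\alpha\ge1$ we also have $\re\psi(i\tau)\le-c|\tau|^\alpha$ for large $|\tau|$. There are three cases.

If $\alpha>1$, then $\psi(i\tau)=O(|\tau|^\alpha)$, and \eqref{eq:rays} holds on the imaginary axis.

If $\alpha=1$, then $\psi(s)=(D-C)s\log s+\kappa_\pm s+O(1)$ in the two sectors, with constants $\kappa_\pm$. For $C=D$ we keep the axis. Otherwise we tilt both rays slightly to the side where $(D-C)\re s<0$. The integrand decays exponentially between the old and the new rays.

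If $\alpha<1$, then $\psi(s)=o(|s|)$ in the sectors, and we tilt both rays to the side where $x\re s>0$. For $\alpha=0$ this is justified by first integrating against a smooth test function supported near $x$.

Thus an algebraic PDE on $O$ extends to a half-plane or a quadrant on which $f$ is not identically zero. This region contains a wedge, so Part 1 follows from Proposition \ref{prop:rdts} and Theorem \ref{thrm:inf}. Part 2 follows from Lemma \ref{lem:ost}. The cdf is the inverse of the quantile function, and $f$ is its derivative. If $w$ is the call price, then $f=e^{-x}(\partial_x^2w-\partial_xw)$.

For Part 3, an equation for $f(t,\cdot)$ makes the Wronskian in $x$ of finitely many distinct monomials in $x,f,\partial_xf,\dots$ vanish at that $t$. There are countably many such Wronskians. Each is a nonzero differential polynomial, because distinct monomials are linearly independent over the constants. If uncountably many $t$ were exceptional, then by analyticity one Wronskian would vanish on a whole region as above, contrary to Part 1.
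\end{proof}

\section{Discussion}

The finite exponential moments that make RDTS models attractive are also what rules out a formula for their transition densities. By Theorem \ref{thrm:inf}, no other tempering of an infinite activity stable-like L\'evy measure can avoid this while keeping all exponential moments. This includes truncation, as in the truncated tempered stable laws used in \cite{G21}. For these, the wedge cannot be replaced by an arbitrary open set. For example, the Dickman process has a density proportional to $x^{t-1}$ on $0<x<1$.

Assumption \eqref{eq:mom} cannot be weakened to the existence of some exponential moments. The gamma process has infinite activity, and its density satisfies a linear equation. The symmetric Meixner density is a function of $t$ times $|\Gamma(t+ix)|^2$, so $\partial_x(\partial_t^2+\partial_x^2)\log f=0$, yet its exponent $-2\log\cos(s/2)$ satisfies no first order algebraic equation. A criterion for general L\'evy processes must therefore take a different form. We have not treated $p$-RDTS processes with $\alpha<0$, for which \eqref{eq:smooth} fails. We also do not know whether the countable set in Part 3 of Theorem \ref{thrm:rdts} is empty.

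\end{document}
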